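# Histograms of Markov Chains: Distance from the IID Case and Missing Mass

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Good-Turing (GT) estimator, like most large-alphabet estimators, is designed for independent and identically distributed (iid) samples and reads only their histogram. It is known to remain accurate on certain rank-2 Markov chains. We show that a much stronger fact is true: the law of the whole histogram is close to its iid law. For every stationary chain, the relative entropy between the two laws is at most $26\sum_i\sigma_i^2/(1-\sigma_i^2)$, where the $\sigma_i$ are the nontrivial singular values of the transition matrix. The bound depends on neither the number of samples nor the alphabet size. It is tight up to a universal constant for every reversible chain with nonnegative spectrum. For rapidly mixing chains of any rank with a singular value gap, we also determine the order of this relative entropy at each sample size. As a result, high-confidence iid guarantees for any histogram-based procedure carry over to Markov samples. In particular, GT has mean-squared error $O(r/n)$ on rank-$r$ chains with a constant singular value gap.

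## I. INTRODUCTION

### A. Preliminaries

Let $X^n=(X_1,\dots,X_n)$ be a stationary Markov chain on $\mathcal X=[K]$ with transition probability matrix (t.p.m.) $P$ and state distribution $\pi$. States of zero mass are discarded. Let $F_x$ be the number of visits to $x$, and call $F(X^n)=(F_x)_{x\in\mathcal X}$ the *histogram*. The missing mass and its GT estimate [2] are
$$M_0=\sum_x\pi_x\mathbb 1(F_x=0),\qquad G_0=\frac1n\sum_x\mathbb 1(F_x=1).$$

For iid samples, $F$ has the multinomial law $\mathrm{Mult}(n,\pi)$. We study the relative entropy, in nats,
$$D_n(P)\triangleq D\big(\mathrm{law}(F(X^n))\,\big\|\,\mathrm{Mult}(n,\pi)\big).$$
Equivalently, $D_n$ is the relative entropy of a uniformly shuffled copy of $X^n$ from $\pi^{\otimes n}$. We set $D_0=0$.

Define
$$R(x,y)\triangleq P_{xy}/\pi_y,\qquad T\triangleq P-\mathbf 1\pi .$$
Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $T$ on $L_2(\pi)$. They satisfy
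$$\sum_i\sigma_i^2=\sum_{x,y}\pi_x\pi_y(R(x,y)-1)^2=E[R(X_1,X_2)]-1. \tag{1}$$
If $P$ has rank $r$, at most $r-1$ of them are nonzero. The largest, $\lambda_\pi\triangleq\sigma_1$, is the non-iid weighted norm of [1]. We write $\gamma\triangleq1-\lambda_\pi^2$.

Let $\theta(P)$ be the largest total variation (TV) distance between two rows of $P$. Define $\tau\triangleq\min\{s\ge1:\theta(P^s)\le1/2\}$, which is at most the usual mixing time. The letter $C$ denotes universal constants.

## II. PRIOR WORK AND PROBLEM SETTING

Chandra, Thangaraj and Rajaraman [1] observed that GT works at rank 1 and fails on a full-rank sticky chain. They bounded its bias at rank 2 in terms of the spectral gap $\beta$ and either $\theta$ or $\lambda_\pi$. In [3], they placed the minimax squared error for diagonalizable rank-2 chains between the orders $1/(n\beta)$ and $1/(n\beta^5)$. Pananjady, Muthukumar and Thangaraj [4] treated general mixing chains with a windowed estimator, which uses the order of the samples. Skorski [5] removed the logarithmic factor from their rate.

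Each of these works analyzes a particular estimator. The contrast in [1] raises a question about the data: **when does discarding the order turn a Markov sample into an iid sample, and what does rank have to do with it?**

The closest result we know is due to de Bernardini, Gallesco and Popov [6]. If $|R-1|\le\epsilon\le1/2$ everywhere, they bound the TV distance between the two histogram laws by $C\epsilon\sqrt{1+\ln K}$. For $\epsilon<1$, they keep it below 1 by a margin that depends on the state space. They conjecture that their hypothesis, which forces one-step regeneration, can be relaxed, for instance to a mixing assumption. TV bounds for labeled expander walks [7] likewise grow with the number of labels.

Our proof uses two known ideas. The first is the evaluation of second moments of permanents through the cycles of a random permutation, as in the work of Han and Niles-Weed [8] and Paslev and Huleihel [9]. Those papers shuffle independent observations or independent pairs. The second is the classical expansion of the indicator of a full cycle in hook characters [10]. We combine them with an entropy recursion to handle a single dependent trajectory.

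## III. RESULTS

Define
$$S(P)\triangleq\sum_i\frac{\sigma_i^2}{1-\sigma_i^2}.$$

**Theorem 1.** *Let $X^n$ be a stationary Markov chain.*

1. *For every $n$ and $K$,*
$$D_n(P)\le26\,S(P). \tag{2}$$
*In particular, if $P$ has rank $r$, then $D_n(P)\le26(r-1)\lambda_\pi^2/(1-\lambda_\pi^2)$.*
2. *If $P$ is reversible, has nonnegative eigenvalues and has $\lambda_\pi<1$, then $\liminf_nD_n(P)\ge S(P)$.*
3. *If $P$ is irreducible and $\lambda_\pi=1$, the TV distance between the law of $F(X^n)$ and $\mathrm{Mult}(n,\pi)$ tends to 1. Hence $D_n(P)\to\infty$.*

The ordered sample is at relative entropy $(n-1)E[\ln R(X_1,X_2)]$ from iid. By (2), discarding the order reduces this linear growth to a constant. No pointwise bound on $R$ is needed, and $P$ may have zero entries.

For chains of high rank, $S(P)$ can exceed $n$. The appropriate quantity is then
$$\Psi_n(P)\triangleq n\,E\left[\ln\frac{n+R(X_1,X_2)}{n+1}\right].$$
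It is positive unless the chain is iid. By (1), $\Psi_n\le\sum_i\sigma_i^2\le r-1$.

**Theorem 2.** *For every non-iid stationary chain with $\tau<\infty$ and every $n\ge2$,*
$$\frac{\Psi_n}{C\tau}-\tau\;\le\;D_n\;\le\;C\tau\,\Psi_n\ln\left(2+\min\Big\{\frac1\gamma,\frac n{\Psi_n}\Big\}\right). \tag{3}$$

Thus, when $\tau$ and $1/\gamma$ are bounded,
$$1+D_n\;\asymp\;1+n\,E\left[\ln\Big(1+\frac{R(X_1,X_2)}n\Big)\right],$$
uniformly in $n$, $K$ and $P$. In effect, shuffling replaces the one-step likelihood ratio $R$ by $1+R/n$. Rank enters because $E[R(X_1,X_2)]\le r$. If only $\tau$ is bounded, (3) still shows that $D_n=o(n)$ if and only if $\Psi_n=o(n)$.

**Corollary 3.** *For every stationary chain, the following hold.*

1. *If a set $\mathcal A$ of histograms has probability at most $\delta<1$ under $\mathrm{Mult}(n,\pi)$, then*
$$\Pr(F(X^n)\in\mathcal A)\le\frac{D_n+\ln2}{\ln(1/\delta)}.$$
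2. *The TV distance between the two histogram laws is at most $\min\{\sqrt{13S},\,1-\tfrac12e^{-26S}\}$.*
3. *The GT estimator satisfies $E[(G_0-M_0)^2]\le24(D_n+2)/n$.*

If the quantity in (1) is at most $\epsilon^2<1$, Part 2 gives TV distance at most $\epsilon\sqrt{13/(1-\epsilon^2)}$. For stationary chains on finite alphabets, this removes the factor $\sqrt{\ln K}$ from [6] and weakens its pointwise hypothesis to a mean-square one. In the same setting, Theorem 1 answers the question raised in [6]: for an irreducible chain, the TV distance stays bounded away from 1 exactly when $\lambda_\pi<1$.

We now turn to some specific chains and estimators.

**Rank-$r$ chains.** GT has mean-squared error $O(r/(n\gamma))$. For reversible rank-2 chains with $\beta\le1$, this is $O(1/(n\beta))$, compared with $O(1/(n\beta^5))$ in [3].

**Sticky chain.** Let $P_{xx}=1/2$ and $P_{xy}=1/(2K-2)$ for $x\ne y$. Then $\tau=1$ and $\lambda_\pi\le1/2$, so $1+D_n\asymp n\ln(1+K/n)$. For $K\asymp n$, where GT fails, the relative entropy is linear in $n$.

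**Regular graphs.** For the random walk on a $d$-regular graph, $R(X_1,X_2)=K/d$. Hence $D_n\le26K/(d\gamma)$. On an expander, GT is therefore consistent once $n\gg K/d$, even if $P$ has full rank.

**Overlapping pairs.** Let $X_t=(B_t,B_{t+1})$ for iid fair bits $B_t$. This chain has rank 2, $\tau=2$ and $\lambda_\pi=1$. It always satisfies $|F_{01}-F_{10}|\le1$, an event of iid probability $O(n^{-1/2})$. So $D_n\ge\frac12\ln n-C$. Fast mixing alone does not bound $D_n$, and the logarithm in (3) is needed when $\gamma=0$.

**Other estimators.** Part 1 of Corollary 3 does not require the estimator to be stable under changes to the sample. We give two examples.

- Fix $\epsilon,c>0$. With $n=O(K/(\epsilon^2\ln K))$ iid samples, profile maximum likelihood estimates the sorted vector $\pi$ to $\ell_1$ error $\epsilon$, with failure probability $\exp(-\Omega(n^{1-c}))$ [11]. With the same $n$, it therefore succeeds with probability tending to 1 on all chains with $S=o(n^{1-c})$.
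- A histogram-based test distinguishes a uniform $\pi$ from an $\epsilon$-far one, with error $\delta$, using $O((\sqrt{K\ln(1/\delta)}+\ln(1/\delta))/\epsilon^2)$ iid samples [12]. Take $\ln(1/\delta)=Cr/\gamma$. Then $O((\sqrt{Kr/\gamma}+r/\gamma)/\epsilon^2)$ steps of a rank-$r$ chain suffice for error $1/10$.

In summary, $S(P)$ controls the distance from iid uniformly in $n$, and $\Psi_n(P)$ controls it at a given $n$. We do not claim that the dependence on $\tau$ in the lower bound of (3) is optimal.

## IV. PROOFS OF THEOREMS

We repeatedly use the variational inequality
$$E_\mu[\ln G]\le D(\mu\|\nu)+\ln E_\nu[G],\qquad G\ge0. \tag{4}$$

A kernel $w(x,y)$ acts on $L_2(\pi)$ by $(wf)(x)=\sum_y\pi_yw(x,y)f(y)$, so that $R$ acts as $P$. Call $w$ *admissible* if $0\le w\le R$ and $w>0$ wherever $R>0$. Its singular values $s_0\ge s_1\ge\cdots$ are at most 1, because $|wf|\le P|f|$. Define
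$$\Lambda(w)\triangleq\sum_{i\ge1}\ln\frac{1+s_i^2}{1-s_i^2},$$
where the sum omits $s_0$. For $w=R$, we have $s_0=1$ and $s_i=\sigma_i$ for $i\ge1$.

Both upper bounds come from the following recursion.

**Lemma 4.** *For every admissible $w$ and every $n\ge1$,*
$$D_n(P)\le3D_{\lfloor n/3\rfloor}(P^3)+6\Lambda(w)+4n\,E\Big[\ln\frac Rw(X_1,X_2)\Big]+2I(X_1;X_2).$$

*Proof.* See Section V.

### A. Theorem 1

*Part 1.* We may assume $\lambda_\pi<1$. By (1) and Jensen's inequality, $I(X_1;X_2)\le\sum_i\sigma_i^2\le\Lambda(R)/2$. Let $R_s$ be the kernel of $P^s$. Iterate Lemma 4, with $w$ equal to the full kernel each time, until the length reaches zero. This gives
$$D_n(P)\le7\sum_{j\ge0}3^j\Lambda(R_{3^j}). \tag{5}$$

We have $P^s-\mathbf 1\pi=T^s$. Hölder's inequality for Schatten norms gives $\sum_i\sigma_i(T^s)^{2l}\le\sum_i\sigma_i^{2ls}$. Expanding the logarithm,
$$\Lambda(R_s)\le2\sum_i\sum_{l\text{ odd}}\frac{\sigma_i^{2ls}}l .$$

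For any nonnegative nonincreasing sequence $(b_t)$, grouping the indices $3^{j-1}<t\le3^j$ shows that
$$\sum_{j\ge0}3^jb_{3^j}\le\frac32\sum_{t\ge1}b_t. \tag{6}$$
Also, $z^l/(1-z^l)\le z/(l(1-z))$ for $z\in[0,1)$. Substituting in (5),
$$D_n(P)\le21\sum_i\sum_{l\text{ odd}}\frac1l\,\frac{\sigma_i^{2l}}{1-\sigma_i^{2l}}\le21\,S(P)\sum_{l\text{ odd}}\frac1{l^2}\le26\,S(P).$$

*Part 2.* Let $f_1,\dots,f_{K-1}$ be orthonormal mean-zero eigenfunctions of $P$, with eigenvalues $\sigma_i$. The vector $(n^{-1/2}\sum_tf_i(X_t))_i$ is a function of the histogram. By the Markov chain central limit theorem, it converges to a centered Gaussian with independent coordinates of variances $v_i=(1+\sigma_i)/(1-\sigma_i)$. Under iid sampling, the limit is standard Gaussian. Data processing and lower semicontinuity of relative entropy give
$$\liminf_nD_n\ge\sum_i\frac{v_i-1-\ln v_i}2=\sum_i\Big(\sum_{l\ge1}\sigma_i^l-\sum_{l\text{ odd}}\frac{\sigma_i^l}l\Big)\ge S(P).$$

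*Part 3.* There is a mean-zero $g$ with $\|Pg\|=\|g\|=1$. Then
$$E[(g(X_2)-Pg(X_1))^2]=\|g\|^2-\|Pg\|^2=0.$$
The mean-zero function $f=g-Pg$ is nonzero by irreducibility. Along the chain, $\sum_{t\le n}f(X_t)=g(X_1)-g(X_{n+1})$ is bounded. Under iid sampling, this sum lies in any fixed interval with probability tending to zero. ∎

### B. Theorem 2, upper bound

Write $\Psi_n=\sum_{x,y}\pi_x\pi_y\psi(R(x,y))$, where
$$\psi(u)=nu\ln\frac{n+u}{n+1}-\frac n{n+1}(u-1).$$
This function satisfies
$$\psi(1)=\psi'(1)=0,\qquad\psi''(u)\ge\frac n{n+u}. \tag{7}$$
So $\Psi_n$ is an average of $f$-divergences between the rows of $P$ and $\pi$.

A stochastic matrix $Q$ contracts every $f$-divergence by the factor $\theta(Q)$ [13]. Applying this to $\psi$, to $\chi^2$ and to TV, we get
$$\Psi_n(P^s)\le2^{-\lfloor(s-1)/\tau\rfloor}\Psi_n(P),\qquad
\max\Big\{\|T^s\|^2,\ \max_xd_{TV}(P^s(x,\cdot),\pi)\Big\}\le2^{-\lfloor s/\tau\rfloor}. \tag{8}$$

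**Lemma 5.** *Let $n\ge2$, $\gamma\in[0,1]$ and $h>0$. If a chain $Q$ has squared weighted norm at most $1-\gamma$ and $\Psi_n(Q)\le h$, then for all $n'\le n$,*
$$D_{n'}(Q)\le3D_{\lfloor n'/3\rfloor}(Q^3)+Ch\ln\big(2+\min\{1/\gamma,\,n/h\}\big).$$

*Proof.* See Section V.

Apply Lemma 5 successively to $Q=P^{3^j}$, with $h=\epsilon_j\Psi_n(P)$ and $\epsilon_j=2^{-\lfloor(3^j-1)/\tau\rfloor}$. This is allowed by (8) and $\|T^s\|\le\lambda_\pi$. Put $\ell=\min\{1/\gamma,n/\Psi_n\}$. For $\epsilon\le1$, we have $\epsilon\ln(2+\ell/\epsilon)\le3\sqrt\epsilon\ln(2+\ell)$. Therefore
$$D_n\le C\Psi_n\ln(2+\ell)\sum_j3^j\sqrt{\epsilon_j}.$$
By (6) and
$$\sum_{s\ge0}2^{-\lfloor s/\tau\rfloor/2}\le3.5\,\tau, \tag{9}$$
the sum over $j$ is at most $6\tau$. ∎

### C. Theorem 2, lower bound

Let $Y^n$ be a uniform shuffle of $X^n$. Put $m=\lfloor n/2\rfloor$ and $\mathcal I=I(Y_{m+1};Y^m)$. By the chain rule, $D_n=\sum_jI(Y_j;Y^{j-1})$. The terms are nondecreasing by exchangeability, so
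$$n\mathcal I\le2D_n. \tag{10}$$

Let $J$ be the original time index of $Y_{m+1}$, and let $\mathcal B$ be the set of time indices of $Y^m$. The pair $(J,\mathcal B)$ is independent of the chain, and $\Pr(J-1\in\mathcal B)=m/n\in[1/3,1/2]$.

We bound $\mathcal I$ from below using (4), with $\mu$ the joint law of $(Y^m,Y_{m+1})$ and $\nu$ the product of its two marginals. Inside expectations, $R$ stands for $R(X_1,X_2)$.

*1) Large values of $R$.* Take
$$G=1+\frac1n\sum_{i\le m}R(Y_i,Y_{m+1})\,\mathbb 1(R(Y_i,Y_{m+1})>7n).$$
Then $\ln E_\nu G\le(m/n)\Pr(R>7n)$. Under $\mu$, keep only the term with time index $J-1$. Since $\ln8>2$,
$$\mathcal I\ge\frac mnE\big[\ln(1+R/n)-1;\,R>7n\big]\ge\frac16E\big[\ln(1+R/n);\,R>7n\big]. \tag{11}$$

*2) Remaining values.* Let $g=R\,\mathbb 1(R\le7n)$ and $\bar g(y)=\sum_x\pi_xg(x,y)\le1$. Define
$$a=\sum_{x,y}\pi_x\pi_yg(x,y)^2=E[R;\,R\le7n],\qquad Z=\sum_{i\le m}\big(g(Y_i,Y_{m+1})-\bar g(Y_{m+1})\big).$$
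We have $Z\ge-n/2$ and $E_\nu Z=0$. So for $\epsilon\in(0,1]$, (4) gives
$$\mathcal I\ge E\ln(1+\epsilon Z/n).$$

Extend the chain to all integer times, and condition on $(J,\mathcal B,X_{J-1},X_J)$. The future $(X_{J+s})_{s\ge0}$ is a chain with t.p.m. $P$. The past $(X_{J-1-s})_{s\ge0}$ is a chain with the time-reversed t.p.m.

Any two copies of a finite chain admit a coupling whose disagreement probability, at every time, equals the TV distance between their laws at that time [14]. Couple the future and the past in this way with stationary copies, and denote the copies by $X'_t$. Each copy is independent of $X_J$.

Averaged over the starting state, the TV distance after $s$ steps is $d_{TV}(\mathrm{law}(X_0,X_s),\pi\otimes\pi)$ in both time directions. By (8), it is at most $2^{-\lfloor s/\tau\rfloor}$. Set
$$Z'=\sum_{t\in\mathcal B}\big(g(X'_t,X_J)-\bar g(X_J)\big),\qquad\Delta=g(X_{J-1},X_J)\,\mathbb 1(J-1\in\mathcal B),$$
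$$W=\sum_{t\in\mathcal B}g(X'_t,X_J)\,\mathbb 1(X_t\ne X'_t\text{ or }t=J-1).$$
Since $g\ge0$, we have $Z\ge Z'+\Delta-W$ and $Z'+\Delta\ge-n/2$. The three terms satisfy the following bounds.

- $E\Delta=ma/n\ge a/3$, and $E\Delta^2\le7nE\Delta\le3.5\,na$.
- $EW\le7\tau\sqrt a$. This follows from Cauchy–Schwarz on each term, $E[g(X'_t,X_J)^2]=a$, and (9).
- $EZ'=0$ and $EZ'^2\le7\tau na$. Indeed, the bound on $\|T^s\|$ in (8), together with (9), shows that a past or future sum of $k$ terms has second moment at most $7\tau ka$. The two sums have $m\le n/2$ terms in total.

Hence $E(Z'+\Delta)^2\le21\tau na$. On $[-1/2,\infty)$, the function $\ln(1+u)$ is increasing, 2-Lipschitz and at least $u-u^2$. It follows that
$$n\mathcal I\ge\epsilon\big(a/3-14\tau\sqrt a\big)-21\epsilon^2\tau a .$$
If $\sqrt a\ge84\tau$, the choice $\epsilon=1/(252\tau)$ gives $n\mathcal I\ge a/(3024\tau)$. So in all cases $a\le C\tau(\tau+n\mathcal I)$. Combining this with (10) and (11),
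$$\Psi_n\le nE\ln(1+R/n)\le a+6n\mathcal I\le C\tau(\tau+D_n).\qquad∎$$

### D. Corollary 3

Part 1 is data processing applied to the indicator of $\mathcal A$. Part 2 follows from (2) and the Pinsker and Bretagnolle–Huber inequalities.

For Part 3, we use three facts about iid samples:

- $|E[G_0-M_0]|\le1/n$ [15];
- $\Pr(|M_0-EM_0|\ge t)\le2e^{-nt^2}$ [16];
- $\Pr(|G_0-EG_0|\ge t)\le2e^{-nt^2/2}$, by bounded differences.

So, under iid sampling, $V=(|G_0-M_0|-1/n)_+$ satisfies $\Pr(V>t)\le4e^{-nt^2/6}$, and hence $Ee^{nV^2/12}\le5$. Since $V$ is a function of the histogram, (4) gives $EV^2\le12(D_n+\ln5)/n$ for the chain. Finally, $(G_0-M_0)^2\le2V^2+2/n^2$. ∎

## V. PROOFS OF LEMMAS

### A. A factorization bound

Split $X^{3m}$ into three layers according to time modulo 3, and shuffle each layer independently. Call the results $A_1,A_2,A_3\in\mathcal X^m$.

For an admissible $w$, define
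$$L_w(a_1,a_2,a_3)=\frac1{m!^3}\sum_{\alpha_1,\alpha_2,\alpha_3}\ \prod_{t=1}^{3m-1}w(x_t,x_{t+1}),\qquad x_{3(i-1)+j}=a_j(\alpha_j(i)),$$
where the $\alpha_j$ range over permutations of $[m]$. Then $L_R$ is the density of $(A_1,A_2,A_3)$ with respect to $\pi^{\otimes3m}$. Write $E_\pi$ for expectation with all letters iid from $\pi$.

**Lemma 6.** *There are nonnegative functions $N_1,N_2,N_3$ on $\mathcal X^m\times\mathcal X^m$ such that*
$$L_w(a_1,a_2,a_3)\le N_1(a_1,a_2)\,N_2(a_2,a_3)\,N_3(a_3,a_1),\qquad E_\pi[N_j^2]\le e^{\Lambda(w)}.$$

*Proof. Step 1: matchings.* Let $\kappa$ be the cycle $i\mapsto i+1\pmod m$. Put
$$\omega_1=\alpha_2\alpha_1^{-1},\quad\omega_2=\alpha_3\alpha_2^{-1},\quad\omega_3=\alpha_1\kappa\alpha_3^{-1},\quad k=\alpha_3(m).$$
Then $\omega_3\omega_2\omega_1=\alpha_1\kappa\alpha_1^{-1}$ is an $m$-cycle. The tuple $(\omega_1,\omega_2,\omega_3,k)$ determines $\alpha_1(m)$, then $\alpha_1$, and then $\alpha_2$ and $\alpha_3$. There are $m!^2(m-1)!\,m=m!^3$ tuples in which $\omega_3\omega_2\omega_1$ is an $m$-cycle, so the map is a bijection onto them.

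With the $\omega_j$ independent and uniform, we therefore have
$$L_w=E_{\omega_1,\omega_2,\omega_3}\big[m\,\mathbb 1(\omega_3\omega_2\omega_1\text{ is an }m\text{-cycle})\,W_1(\omega_1)W_2(\omega_2)W_3(\omega_3)\big], \tag{12}$$
where
$$W_j(\omega)=\prod_iw\big(a_j(i),a_{j+1}(\omega(i))\big)\quad(j=1,2),\qquad W_3(\omega)=\frac1m\sum_k\prod_{i\ne k}w\big(a_3(i),a_1(\omega(i))\big).$$
Dropping the indicator would factorize (12), but would lose a factor $m$. The next step avoids this loss.

*Step 2: the cycle constraint as a trace.* Let $U_\omega$ be the permutation matrix of $\omega$, restricted to $\{v\in\mathbb R^m:\sum_iv_i=0\}$. If $\omega$ has cycle lengths $l_1,\dots,l_c$, then
$$\det(I-zU_\omega)=\frac1{1-z}\prod_{b=1}^c(1-z^{l_b}).$$
Let $\rho(\omega)=\bigoplus_q\wedge^qU_\omega$ be the direct sum of all exterior powers of $U_\omega$. This is an orthogonal representation of the symmetric group. Let $\Gamma$ act as $(-1)^q$ on the $q$-th summand. Then
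$$\operatorname{tr}(\Gamma\rho(\omega))=\det(I-U_\omega)=m\,\mathbb 1(\omega\text{ is an }m\text{-cycle}),$$
$$\operatorname{tr}\rho(\omega)=\det(I+U_\omega)=\frac12\prod_{b=1}^c2\cdot\mathbb 1(l_b\text{ odd})\ \ge0. \tag{13}$$

Put $B_j=E_\omega[W_j(\omega)\rho(\omega)]$. By (12), $L_w=\operatorname{tr}(\Gamma B_3B_2B_1)$. Define $N_j=\|B_j\|_F$, the Frobenius norm. Cauchy–Schwarz and submultiplicativity give $L_w\le N_1N_2N_3$.

*Step 3: second moments.* For $j=1,2$, with $\omega,\omega'$ independent and uniform,
$$E_\pi[N_j^2]=E_{\omega,\omega'}\big[\operatorname{tr}\rho(\omega'^{-1}\omega)\,E_\pi[W_j(\omega)W_j(\omega')]\big].$$
The union of the two matchings splits into alternating cycles, one of length $2l$ for each $l$-cycle of $\omega'^{-1}\omega$. Integrating out the letters on such a cycle gives
$$\operatorname{tr}(ww^*)^l\le p_l\triangleq1+\sum_{i\ge1}s_i^{2l}.$$

For $j=3$, convexity of $\|\cdot\|_F^2$ allows us to fix $k$. The alternating cycle through $k$ then becomes a path. It contributes $\langle\mathbf 1,(w^*w)^{l-1}\mathbf 1\rangle\le1\le p_l$.

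By (13) and the cycle index formula, in all three cases
$$E_\pi[N_j^2]\le\frac12[z^m]\exp\Big(\sum_{l\text{ odd}}\frac{2p_lz^l}l\Big)=\frac12[z^m]\,\frac{1+z}{1-z}\prod_{i\ge1}\frac{1+zs_i^2}{1-zs_i^2},$$
where $[z^m]$ extracts the coefficient of $z^m$. The coefficients of $(1+z)/(1-z)$ are at most 2. The coefficients of the product are nonnegative and sum to $e^{\Lambda(w)}$. ∎

### B. Lemma 4

The histogram $F(X^{t+1})$ is a function of $(F(X^t),X_{t+1})$. By data processing and the Markov property,
$$D_{t+1}\le D_t+I(X_{t+1};F(X^t))\le D_t+I(X_1;X_2).$$
So $D_n\le D_{3m}+2I(X_1;X_2)$ with $m=\lfloor n/3\rfloor$. We may assume $m\ge1$.

Each $A_j$ is a shuffled stationary chain of length $m$ with t.p.m. $P^3$. Its relative entropy from $\pi^{\otimes m}$ is therefore $d\triangleq D_m(P^3)$. Let $I_{12},I_{23},I_{31}$ be the pairwise mutual informations of the layers, and let
$$\mathcal C=H(A_1)+H(A_2)+H(A_3)-H(A_1,A_2,A_3).$$
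The relative entropy from iid is $2d+I_{ij}$ for the pair $(A_i,A_j)$, and $3d+\mathcal C$ for the triple. By data processing,
$$D_{3m}(P)\le3d+\mathcal C.$$

Now $\mathcal C=I_{12}+I(A_3;A_1,A_2)\ge I_{12}+I_{23}$. Averaging the three cyclic versions of this inequality,
$$I_{12}+I_{23}+I_{31}\le\tfrac32\,\mathcal C. \tag{14}$$

Put $\mathcal E=nE[\ln(R/w)(X_1,X_2)]$. The log-sum inequality gives $E\ln(L_R/L_w)\le\mathcal E$, where the densities are evaluated at $(A_1,A_2,A_3)$. Apply Lemma 6, then (4) with $G=N_j^2$ on each pair of layers, and then (14):
$$\begin{aligned}
3d+\mathcal C=E\ln L_R&\le\mathcal E+\frac12\sum_jE\ln N_j^2\\
&\le\mathcal E+3d+\frac12(I_{12}+I_{23}+I_{31})+\frac32\Lambda(w)\\
&\le\mathcal E+3d+\frac34\,\mathcal C+\frac32\Lambda(w).
\end{aligned}$$
The terms $3d$ cancel, leaving $\mathcal C\le4\mathcal E+6\Lambda(w)$. ∎

### C. Lemma 5

In this proof, $R$ and $X_1,X_2$ refer to the chain $Q$. We first show that, for $u\ge0$,
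$$\max\Big\{(\min(u,n)-1)^2,\ \ u\ln u-u+1,\ \ nu\ln_+(u/n)\Big\}\le4\psi(u). \tag{15}$$
Each bound follows from (7).

- On $[0,n]$ we have $\psi''\ge1/2$, and $\psi$ increases beyond 1. This gives the first bound.
- For $u\le1$, use $u\ln u-u+1\le(u-1)^2$. For $u\ge1$, compare second derivatives using $1/u\le2\psi''(u)$. This gives the second bound.
- The function $(n/4)u\ln(u/n)$ vanishes at $u=n$, where its slope is $n/4\le(n-1)/2\le\psi'(n)$. For $u\ge n$, its second derivative is $n/(4u)\le\psi''(u)$. This gives the third bound.

Let $w_0=\min(R,n)$. The constant kernel 1 has rank one, so the Eckart–Young theorem and (15) give
$$\sum_{i\ge1}s_i(w_0)^2\le\sum_{x,y}\pi_x\pi_y(w_0(x,y)-1)^2\le4h.$$

Next we show that truncation keeps half of the gap. Let $q$ and $\bar q$ be the kernels of $w_0w_0^*$ and $QQ^*$. Both are symmetric, $0\le q\le\bar q$, and $\sum_y\pi_y\bar q(x,y)=1$. For mean-zero $f$,
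$$\begin{aligned}
\|f\|^2-\langle f,qf\rangle&=\frac12\sum_{x,y}\pi_x\pi_y\Big[q\,(f(x)-f(y))^2+(\bar q-q)\,(f(x)^2+f(y)^2)\Big]\\
&\ge\frac14\sum_{x,y}\pi_x\pi_y\,\bar q\,(f(x)-f(y))^2\\
&=\frac12\big(\|f\|^2-\langle f,\bar qf\rangle\big)\ \ge\ \frac\gamma2\|f\|^2 .
\end{aligned}$$
By the Courant–Fischer theorem, $s_1(w_0)^2\le1-\gamma/2$.

Now take $\delta=\min\{1/2,h/n\}$ and $w=\sqrt{1-\delta}\,w_0$, which is admissible. Put $\eta=\max\{\delta,\gamma/2\}\in(0,1/2]$. Then $s_1(w)^2\le1-\eta$. By convexity, $\ln\frac{1+z}{1-z}\le2z\ln(2/\eta)$ on $[0,1-\eta]$. Hence
$$\Lambda(w)\le8h\ln(2/\eta).$$
The other two bounds in (15) give
$$I(X_1;X_2)\le4h,\qquad nE\Big[\ln\frac Rw(X_1,X_2)\Big]\le4h+n\delta\le5h.$$
Finally, $2/\eta\le4(1+\min\{1/\gamma,n/h\})$. Substituting these bounds in Lemma 4, applied to $Q$ with length $n'\le n$, proves the lemma. ∎
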